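# POLYNOMIAL-TIME PERTURBATIONS OF LINEAR PROGRAMS WITH LARGE EXACTNESS THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S\subset R^n$ be a rational polytope given by inequalities or by a separation oracle. From $S$ and $n$ signs we construct a function $f$, strongly convex with modulus one, such that $f$ can be evaluated and $px+\epsilon f(x)$ minimized over $S$ exactly in polynomial time. (a) For every cost $p$ with a unique minimizer on $S$, the largest $\epsilon$ that preserves this minimizer is within a factor $O(n/\log n)$ of the best attainable by a perturbation of the same modulus that is constant on the vertices. In the oracle model this factor is of optimal order. (b) For random signs and a standard Gaussian cost, the minimizer is lost with probability $O(\epsilon w)$, where $w$ is the Gaussian width of $S$. For $\epsilon w\le 1/36$ this is optimal up to an absolute constant among all perturbations of modulus one.

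**Key words:** Linear Programming, Exact Regularization, Ellipsoid Method, Gaussian Width.

**AMS Subject Classifications:** 90C05, 90C25, 90C31, 90C60

---

Consider the linear program

$$\text{Minimize } px\quad\text{subject to } Ax\ge b \tag{1}$$

and, for $\epsilon\ge0$, its perturbation

$$\text{Minimize } px+\epsilon f(x)\quad\text{subject to } Ax\ge b. \tag{2}$$

Throughout, $S=\{x\mid Ax\ge b\}$ is a rational polytope in $R^n$ with more than one point, $n\ge2$, and $\|\cdot\|$ is the Euclidean norm. We regard $S$ as fixed and $p$ as variable.

Mangasarian and Meyer [13] proved that, for any convex $f$ on $R^n$, the solutions of (2) solve (1) once $\epsilon$ is small enough. Since any such $f$ will do, one may try to choose it well. Can one compute, from the constraints alone, a perturbation for which $\epsilon$ need not be very small?

The question needs a normalization. Call $f$ *admissible* if it is continuous on $S$ and $f(x)-\frac12\|x\|^2$ is convex on $S$. For $\epsilon>0$ the solution of (2) is then unique, and it is Lipschitz in $p$ with constant $1/\epsilon$. A large $\epsilon$ therefore gives a stable solution. Call $p$ *regular* if (1) has a unique solution $\bar x$. The values of $\epsilon$ for which $\bar x$ solves (2) then form a closed interval starting at $0$. Its right end is the *threshold* $\bar\epsilon(p)$.

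The threshold is described by a Lagrange multiplier in [13] and [7], and by a formula over the vertices in [9] for the squared norm. Gaussian costs are studied in [6]. If at every vertex $f$ has a subgradient of norm at most $\beta$ in the normal cone, then by [6, Corollary 2.2] exactness fails with probability at most $\epsilon\beta\sqrt n+\epsilon^2\beta^2/2$. Without this condition, the bounds of [6] depend on the individual normal cones. For 0/1 polytopes, the Gaussian probability that a centered quadratic is exact is computed in [5]. These papers take $f$ as given. In conjugate terms, choosing $f$ means finding a $C^{1,1}$ convex function that agrees with the support function of $S$ on a large set. The existence of such approximations is proved in [1], without an algorithm.

In Theorem 1 we construct an admissible $f$, computable in polynomial time, whose threshold at every regular cost is within a factor $O(n/\log n)$ of the quadratic growth constant of (1). Theorem 2 shows that this order cannot be improved when $S$ is accessed through a separation oracle. Theorem 3 shows that, with a random choice of $n$ signs in the construction, only an absolute constant is lost for Gaussian costs. Its bound depends on $S$ only through the Gaussian width, and it needs no condition on the normal cones. Corollary 1 restates this in terms of Lipschitz solution maps. In Example 1 the threshold of $\frac12\|x\|^2$ is exponentially small with probability at least $1/3$, while ours is typically bounded below by a constant.

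Evaluating our $f$ requires solving linear programs over $S$, so the purpose is stability without loss of exactness, not speed. For costs that are not regular, our $f$ is still exact by [13, Theorem 4], but we give no estimate of $\epsilon$.

We first fix a standard of comparison. For regular $p$, the *quadratic growth constant* is

$$\kappa(p)=\min_{v\ne\bar x}\frac{2p(v-\bar x)}{\|v-\bar x\|^2}, \tag{3}$$

where $v$ ranges over the vertices of $S$. A perturbation that is minimized at a vertex has infinite threshold for the costs selecting that vertex. To compare perturbations cost by cost, we therefore consider those that are *neutral*, meaning constant on the vertices.

If $f$ is admissible and neutral, then for $0\le\lambda\le1$

$$f(\bar x+\lambda(v-\bar x))\le f(\bar x)-\tfrac12\lambda(1-\lambda)\|v-\bar x\|^2 .$$

Using this point in (2) and letting $\lambda\to0$ gives

$$\bar\epsilon(p)\le\kappa(p). \tag{4}$$

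Equality holds for $\frac12\|x\|^2$ minus its concave envelope on $S$, because that envelope is at most the affine function $\frac12\|x\|^2-\frac12\|x-\bar x\|^2+p(x-\bar x)/\kappa(p)$. Evaluating the envelope is NP-hard, however. The bound (4) and its Gaussian counterpart, Theorem 3(b), are elementary. Our concern is how closely they can be approached efficiently.

The computational model is that of [10]. We are given an integer $L\ge1$ such that each coordinate of each vertex is a fraction with numerator and denominator at most $2^L$ in absolute value. We are also given a separation oracle, which either confirms that a rational point lies in $S$ or returns a violated inequality valid on $S$. "Length" means binary encoding length, and "polynomial" means polynomial in $n$, $L$ and the length of any rational input. The answers of the oracle have polynomial length. Explicitly listed rational $A$ and $b$ are a special case. We use the following facts [10, Lemma 6.2.4, Theorem 6.4.9, Section 6.5].

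**(E)** A polyhedron of polynomial dimension defined by inequalities of polynomial length is the sum of a cone and the convex hull of finitely many points of polynomial length. Conversely, a polytope with vertices of polynomial length is defined by such inequalities. A rational linear function can be minimized exactly over such a polyhedron with polynomially many operations and calls to a separation routine. For a polytope, an optimal vertex can be found.

The construction rests on a tractable substitute for the concave envelope of a quadratic of low rank. Even for rank one, testing whether an affine function majorizes the quadratic on $S$ is NP-hard [14]. Approximation algorithms for low rank are known [15]. They do not suffice here, because approximate values need not be the values of a concave function, and an arbitrarily small error at a vertex can destroy exactness. The following lemma, proved in the Appendix, overcomes both difficulties.

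**Lemma 1.** Let $B$ be a $d\times n$ matrix with entries $\pm1$, where $d\le n$. There is a function $Q$ on $S$, the minimum of finitely many affine functions of polynomial length, with these properties.

(a) $Q(x)\ge\|Bx\|^2$ for all $x\in S$.

(b) If $y\in BS$ and an affine function $\ell$ satisfies $\ell(v)\ge\|Bv\|^2+\|Bv-y\|^2$ at every vertex $v$, then $Q\le\ell$ on $S$.

(c) For rational $x\in S$, an affine function that majorizes $Q$ on $S$ and equals $Q$ at $x$ can be computed in time $2^{O(d)}$ times a polynomial.

Let $N$ be the least power of two with $N\ge n$, and let $\sigma\in\{-1,1\}^n$. Form $G$ by taking the first $n$ columns of the Sylvester–Hadamard matrix of order $N$ and multiplying column $j$ by $\sigma_j$. Then $G$ has entries $\pm1$ and $\|Gx\|^2=N\|x\|^2$.

Fix an integer $d$ with $1\le d\le n$, and split the rows of $G$ into $k=\lceil N/d\rceil$ blocks $B_1,\dots,B_k$ of at most $d$ rows each. Let $Q_i$ be the function that Lemma 1 gives for $B_i$. Our perturbation is

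$$f(x)=\frac12\|x\|^2-\frac1{2N}\sum_{i=1}^kQ_i(x). \tag{5}$$

**Theorem 1.** For every $\sigma$, the function (5) has the following properties.

(a) It is admissible and vanishes at all vertices of $S$.

(b) For every regular $p$,
$$\frac{d}{6n}\,\kappa(p)\le\bar\epsilon(p)\le\kappa(p).$$

(c) Its value at a rational point of $S$, and the solution of (2) for rational $p$ and rational $\epsilon>0$, can be computed exactly in time $2^{O(d)}$ times a polynomial.

In particular, $d=\lceil\log_2n\rceil$ gives polynomial time and a loss of at most $6n/\log_2n$ in (b).

**Proof.** The $Q_i$ are concave and continuous, so $f$ is admissible. For regular $p$ and any matrix or row vector $B$ with $n$ columns, put

$$\gamma(B)=\max_{v\ne\bar x}\frac{\|B(v-\bar x)\|^2}{2p(v-\bar x)} . \tag{6}$$

Let $y=B_i\bar x$. The function

$$\ell(x)=\|B_ix\|^2-\|B_ix-y\|^2+4\gamma(B_i)\,p(x-\bar x)$$

is affine, and by (6) it satisfies the hypothesis of Lemma 1(b). Hence

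$$0\le Q_i(x)-\|B_ix\|^2\le4\gamma(B_i)\,p(x-\bar x)\quad\text{for }x\in S.$$

Summing over $i$ gives

$$0\le-f(x)\le\frac2N\sum_i\gamma(B_i)\,p(x-\bar x)\quad\text{for }x\in S.$$

Thus $f(\bar x)=0$. Every vertex is the solution for some regular cost, so (a) follows. The same inequality shows that

$$\frac1{\bar\epsilon(p)}\le\frac2N\sum_{i=1}^k\gamma(B_i). \tag{7}$$

Since $\|B_ix\|^2\le N\|x\|^2$, we have $\gamma(B_i)\le N/\kappa(p)$. Also $k\le 2n/d+1\le3n/d$. Together with (4), this proves (b).

Lemma 1(c) evaluates $f$. To solve (2), let $\varphi=-\frac1{2N}\sum_iQ_i\le0$ and minimize $px+\frac\epsilon2\|x\|^2+\epsilon\xi$ over the polytope

$$\{(x,\xi)\mid x\in S,\ \varphi(x)\le\xi\le0\}.$$

This polytope is defined by inequalities of polynomial length. The oracle for $S$ and Lemma 1(c) provide a separation routine for it. The minimizer is the unique minimizer on the affine hull of the smallest face containing it. It therefore solves a linear system of polynomial length, and has polynomial length itself.

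The ellipsoid method, applied in the affine hull of the polytope, approximates the minimum in a number of steps that is also polynomial in the number of digits required [10, Sections 4.3 and 6.5]. Strong convexity turns accuracy in value into accuracy in $x$. Rounding by continued fractions then recovers the exact solution, as in [11]. $\square$

Theorem 1 achieves a factor $C\ge6$ in time $2^{O(n/C)}$ times a polynomial. The next result shows that this exponent has the right order, even for perturbations that are not neutral. The same tradeoff governs the approximation of the squared diameter [3], and we borrow from that subject the device of hiding a spike on a ball. Here the spike must also be joined to the ball by a chain of vertices, along which $f$ is forced to be almost constant.

**Theorem 2.** Let $1\le C\le n$. Consider an algorithm that, given $n$, $L$, an oracle for $S$ and a rational $x\in S$, returns $f(x)$ with error at most $1/2$. Here $f$ is an admissible function, the same for all $x$, with $\bar\epsilon(p)\ge\kappa(p)/C$ for all regular $p$. The algorithm and $f$ may depend on a random string, provided that for each oracle these requirements hold with probability at least $2/3$. Then its worst-case number $T$ of oracle calls, on inputs with a suitable $L=O(\log n)$, satisfies

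$$T\ge\frac1{12}\exp\Big(\frac{n-1}{512\,C}\Big).$$

**Proof.** Let $J=\lceil8C\rceil$ and $\eta=1/(4J^2)$. Let $S_0$ be the convex hull of the points of $(\eta/n)Z^n$ in the unit ball. It contains the first unit vector $e$ and the ball of radius $1-\eta$ about the origin.

Choose an integer power of two $\tau$ such that $\rho^2=\tau^2(n-1)$ lies in $[16C,64C)$. Let $z=\tau(0,\pm1,\dots,\pm1)$ with independent uniform signs, so that $\|z\|=\rho$. For integers $i$ with $|i|\le J$ put

$$c_i=\frac{J^2-i^2}{J^2+i^2},\qquad s_i=\frac{2iJ}{J^2+i^2},\qquad v_i=c_ie+s_iz .$$

Then $v_0=e$ and $v_{\pm J}=\pm z$. Let $S_z$ be the convex hull of $S_0$ and the $v_i$. A common $L=O(\log n)$ serves for all these polytopes. We show that $f(e)-f(0)$ distinguishes $S_0$ from $S_z$.

*Case 1: $S=S_0$.* For $p=-e$ we have $p(x-e)\ge\frac12\|x-e\|^2$ on the unit ball. So $p$ is regular with solution $e$, and $\kappa(p)\ge1$. Comparing $e$ with $0$ in (2) at $\epsilon=1/C$ gives

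$$f(e)-f(0)\le C. \tag{8}$$

*Case 2: $S=S_z$.* Let $M$ be the symmetric matrix with $Mz=\rho^{-2}z$ that is the identity on the orthogonal complement of $z$. Then $xMx\le1$ on $S_z$, with equality at each $v_i$. For $p=-Mv_i$ and $x\in S_z$,

$$p(x-v_i)\ge\tfrac12(x-v_i)M(x-v_i)\ge\|x-v_i\|^2/(2\rho^2),$$

and the first inequality is an equality at each $x=v_j$. Hence $p$ is regular with solution $v_i$, and $\kappa(p)\ge\rho^{-2}$. Consecutive points $(c_i,s_i)$ are at most $2/J$ apart, so for $|i-j|=1$

$$f(v_i)-f(v_j)\le C\rho^2\,p(v_j-v_i)\le2C\rho^2/J^2 .$$

Adding $J$ such inequalities gives $f(\pm z)\le f(e)+\rho^2/4$. Admissibility gives $f(z)+f(-z)-2f(0)\ge\rho^2$. Therefore

$$f(e)-f(0)\ge\rho^2/4\ge4C. \tag{9}$$

Values of $f(e)$ and $f(0)$ with errors at most $1/2$ distinguish (8) from (9).

Now fix an oracle for $S_0$ that returns facet inequalities $ax\le1$. These satisfy $\|a\|\le1/(1-\eta)$. Write $a=(a_1,a')$. If $|az|\le\|a'\|/2$, then for $i\ne0$ the bound $|s_i|\ge1/J$ gives

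$$av_i\le\|a\|\sqrt{c_i^2+s_i^2/4}\le\frac{1-3/(8J^2)}{1-\eta}\le1,$$

so the inequality is valid on $S_z$. By Hoeffding's inequality, a fixed facet inequality of $S_0$ is thus invalid on $S_z$ with probability at most $2\exp(-1/(8\tau^2))$.

Let the oracle for $S_z$ repeat the answer for $S_0$ whenever that answer is correct, and give any correct answer otherwise. Evaluate $f(e)$ and $f(0)$ with both oracles, using one random string. With probability at least $1/3$ the requirements hold for both oracles, and the outputs must then differ. This requires that one of the at most $2T$ inequalities returned for $S_0$ be invalid on $S_z$. These inequalities are independent of $z$. Hence $4T\exp(-1/(8\tau^2))\ge1/3$, and the result follows from $\tau^2<64C/(n-1)$. $\square$

Theorem 2 does not apply when $A$ and $b$ are listed explicitly. In that case a constant factor $C$ is still impossible in deterministic polynomial time for neutral admissible $f$, unless P = NP. Indeed, let $S=-S$ and let $v$ be a vertex of largest norm. The cost $-v$ gives $f(v)-f(0)\le C\|v\|^2$, as in Case 1. Neutrality and admissibility give $f(v)-f(0)\ge\|v\|^2/2$. Evaluating $f$ at $0$ and at any one vertex would thus approximate the maximum norm on a centrally symmetric polytope within a constant factor, which is NP-hard [2].

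For typical costs the loss is much smaller than $n/\log n$. Let $p$ now be a standard Gaussian vector, which is almost surely regular, and let

$$w=E\max_{x\in S}px$$

be the Gaussian width of $S$. It is at most $\sqrt n$ times the radius of any ball containing $S$. We need an estimate of (6) in a single random direction, whose proof is also in the Appendix.

**Lemma 2.** If $p$ and $g$ are independent standard Gaussian vectors, then $\Pr\{\gamma(g)>s\}\le\pi^2w/s$ for all $s>0$.

**Theorem 3.** Let $p$ be standard Gaussian and let $\epsilon>0$.

(a) There is an absolute constant $c$ such that, for every $d$, the perturbation (5) with $\sigma$ uniform and independent of $p$ satisfies
$$\Pr\{\bar\epsilon(p)<\epsilon\}\le c\,\epsilon w .$$
The probability is taken over both $\sigma$ and $p$.

(b) If $\epsilon w\le1/36$, then every map $p\mapsto x(p)$ with Lipschitz constant $1/\epsilon$ fails to solve (1) with probability at least $\epsilon w/2$. In particular, $\Pr\{\bar\epsilon(p)<\epsilon\}\ge\epsilon w/2$ for every admissible $f$.

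**Proof.** (a) The value of $\gamma$ on a block is at most the sum of its values on the rows of the block. By (7),

$$1/\bar\epsilon(p)\le2Y,\qquad Y=\frac1N\sum_{j=1}^N\gamma(G_j),$$

where each row $G_j$ of $G$ is uniformly distributed on $\{-1,1\}^n$.

Fix a regular $p$. Then $\sqrt\gamma$ is a nonzero seminorm on row vectors. Let $g$ be standard Gaussian and put $\omega(p)=(E_g\gamma(g)^2)^{1/2}$. The conditional mean of $g$ given its sign vector is $\sqrt{2/\pi}$ times that vector. The function $\gamma^2$ is convex and homogeneous of degree four, so Jensen's inequality gives

$$E_\sigma Y^2\le E_\sigma\gamma(\sigma)^2\le(\pi/2)^2\omega(p)^2. \tag{10}$$

Any two $L^r$ norms, $0<r<\infty$, of a seminorm of a centered Gaussian vector are comparable, with constants depending only on the two exponents [12, Corollary 3.2]. Hence $E_g\gamma(g)^4\le c_1\omega(p)^4$ with $c_1$ absolute. The Paley–Zygmund inequality applied to $\gamma(g)^2$ gives

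$$\Pr\nolimits_g\{\gamma(g)>\omega(p)/2\}\ge c_0,\qquad c_0=9/(16c_1).$$

Letting $p$ vary and using Lemma 2, we obtain

$$\Pr\{\omega(p)>s\}\le\frac1{c_0}\Pr\{\gamma(g)>s/2\}\le\frac{2\pi^2w}{c_0s}. \tag{11}$$

Now apply Markov's inequality to $Y^2$ conditionally on $p$. By (10) and (11),

$$\Pr\Big\{Y>\frac1{2\epsilon}\Big\}\le E\min\{1,(\pi\epsilon\omega)^2\}=\int_0^1\Pr\Big\{\omega>\frac{\sqrt u}{\pi\epsilon}\Big\}\,du\le\frac{4\pi^3}{c_0}\,\epsilon w .$$

(b) We use Gaussian translation, as in [5, 6]. Translate $S$ and the map together so that $0\in S$. Let $D$ be the diameter of $S$, and put $h(p)=-\min_Spx$. Comparison with a segment gives $D^2\le2\pi w^2$. The Gaussian Poincaré inequality then gives $Eh^2\le w^2+D^2\le9w^2$.

Let $\delta$ be the probability of failure. Let $U_v$ be the set of regular $p$ with $x(p)=\bar x=v$, and let $U$ be the union of these sets. For $0<\lambda<\epsilon$, the Lipschitz condition makes the translates $U_v+\lambda v$ disjoint. For $p\in U_v$, the Gaussian density at $p+\lambda v$ is at least $1+\lambda h(p)-\lambda^2D^2/2$ times the density at $p$. Integrate, sum over $v$ and let $\lambda\to\epsilon$. With the Cauchy–Schwarz inequality this gives

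$$\delta\ge\epsilon\,E(h1_U)-\epsilon^2D^2/2\ge\epsilon w\,(1-3\sqrt\delta-\pi\epsilon w).$$

If $\delta<\epsilon w/2\le1/72$, the last factor exceeds $1/2$, which is a contradiction. $\square$

**Corollary 1.** Let $p$ be standard Gaussian and let $0<\delta<1/72$. There is a map from costs into $S$, depending on $n$ random signs and computable in polynomial time at rational costs, that has Lipschitz constant at most $2cw/\delta$ and solves (1) exactly with probability at least $1-\delta$ over the signs and $p$. No map with this success probability has Lipschitz constant below $w/(2\delta)$.

**Proof.** Take the solution map of (2), with $f$ given by (5), $d=\lceil\log_2n\rceil$, and $\epsilon$ a power of two between $\delta/(2cw)$ and $\delta/(cw)$. Theorems 1 and 3(a) give the first statement. If a map has Lipschitz constant $K<w/(2\delta)$, apply Theorem 3(b) with $2\delta<\epsilon w\le\min\{1/36,w/K\}$. $\square$

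The squared norm alone can fall short of Theorem 3(a) by an exponential factor. To show this we use a Klee–Minty cube whose vertices project onto a parabola, a device found in [14, 8].

**Example 1.** Put $u_0=0$ and define a polytope in $R^k$ by

$$|u_j|\le2^{j-1}+u_{j-1},\qquad j=1,\dots,k.$$

Its vertices are given by $u_j=\pm(2^{j-1}+u_{j-1})$. On them $u_k$ takes each odd value in $(-2^k,2^k)$ once, and $u_k^2$ equals the affine function $\lambda(u)=\sum_j(4^{j-1}+2^ju_{j-1})$. Let $n=k+2$, and let $S$ be the image of this polytope under

$$u\mapsto(4+2^{-k}u_k,\ 4^{-k}\lambda(u),\ 16^{-k}u).$$

Then $S$ is defined by $O(n)$ inequalities with coefficients of length $O(n)$. Its vertices have the form $(4+t,t^2,\zeta)$, where $\|\zeta\|\le2\cdot8^{-k}$ and $t$ runs through $(-1,1)$ in steps of $h=2^{1-k}$. In particular $w\le2$. By Theorem 3(a), the threshold of (5) is at least $\delta/(2c)$ with probability at least $1-\delta$.

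Now take $f(x)=\frac12\|x\|^2$. Suppose that $\bar x$ has a parameter $t$ other than the first or last, and let $v^\pm$ be the vertices with parameters $t\pm h$. Then

$$p(v^--\bar x)\le p(v^++v^--2\bar x)\le3h^2\|p\|,$$

$$\bar x(\bar x-v^-)\ge3h-2h-4\cdot64^{-k}\ge h/2 .$$

If $\bar x$ solves (2), then $(p+\epsilon\bar x)(v^--\bar x)\ge0$, and so $\bar\epsilon(p)\le6h\|p\|$.

The function $p_1t+p_2t^2$ has its unique minimum inside $(-1,1)$ when $p_2>|p_1|/2$. This event has probability $(\arctan2)/\pi>1/3$. As $k\to\infty$, the largest contribution of $\zeta$ to the cost tends to zero in probability, and $\Pr\{\|p\|\le2\sqrt n\}\to1$. Hence, for large $n$, the threshold of $\frac12\|x\|^2$ is at most $96\sqrt n\,2^{-n}$ with probability at least $1/3$.

## Appendix

The proof of Lemma 1 uses a grid of pairs that becomes coarser away from the diagonal. This is the idea of a Whitney decomposition, and of the well-separated pairs of [4].

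Let $\Delta=2^{nL}$ and $h_0=1/(16\Delta^3)$. Call the $O(nL)$ powers of two from $h_0$ to $\Delta$ the *scales*. For each scale $h$ put

$$W_h=\{(t',y')\in hZ^d\times hZ^d\mid\|t'-y'\|\le6\sqrt d\,h\},$$

and let $W$ be the union of these sets. For $y\in R^d$ put

$$W(y)=\bigcup_h\{(t',y')\in W_h\mid\|y-y'\|\le6\sqrt d\,h\}.$$

**Lemma 3.** Let $t,y\in[-\Delta,\Delta]^d$, let $r=\|t-y\|$, and let

$$\mu=\min_{(t',y')\in W}\big(2\|t-t'\|^2+\|y-y'\|^2\big).$$

(a) If $r>5\sqrt d\,h_0$, then $\mu<r^2/8$.

(b) Every minimizing pair belongs to $W(y)$.

(c) For rational $y$, the set $W(y)$ can be listed in time $2^{O(d)}$ times a polynomial.

**Proof.** The minimum exists because $W$ is a nonempty subset of a lattice. Since $r\le2\sqrt d\,\Delta$, there is a least scale $h$ with $r\le5\sqrt d\,h$. Rounding $t$ and $y$ to $hZ^d$ moves each by at most $\sqrt d\,h/2$, and so produces a pair in $W_h$. Thus $\mu\le3dh^2/4$. Let $(t',y')\in W_{h'}$ be a minimizing pair.

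*Case 1: $r\le5\sqrt d\,h_0$.* Then $h=h_0$, and $\|y-y'\|\le\sqrt\mu\le\sqrt d\,h'$.

*Case 2: $r>5\sqrt d\,h_0$.* Minimality of $h$ gives $5\sqrt d\,h<2r$. Hence $\mu<3r^2/25<r^2/8$, which is (a). By the Cauchy–Schwarz inequality,

$$\|t-t'\|+\|y-y'\|\le\sqrt{3\mu/2}<r/2 .$$

Therefore $\|y-y'\|<r/2<\|t'-y'\|\le6\sqrt d\,h'$.

This proves (b) in both cases.

For (c), consider the points of $hZ^d$ in a ball of radius $6\sqrt d\,h$. The cubes of side $h$ centered at them have disjoint interiors and lie in a ball of radius $7\sqrt d\,h$, whose volume is at most $(7\sqrt{2\pi e}\,h)^d$. So there are $2^{O(d)}$ such points. They can be listed coordinate by coordinate at polynomial cost each, since a partial point extends to a lattice point of the ball exactly when rounding the remaining coordinates of the center gives one. At each scale, list the $y'$ in this way, and then the $t'$ for each $y'$. $\square$

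**Proof of Lemma 1.** For a vertex $v$, each coordinate of $Bv$ has denominator and absolute value at most $\Delta$. Let $K$ be the set of pairs $(\ell,y)$, with $\ell$ an affine function on $R^n$ and $y\in[-\Delta,\Delta]^d$, such that for all vertices $v$ and all $(t',y')\in W$

$$\ell(v)\ge\|Bv\|^2+\|Bv-y\|^2-2\|Bv-t'\|^2-\|y-y'\|^2, \tag{12}$$

$$\ell(v)\ge\|Bv\|^2 . \tag{13}$$

The right side of (12) equals

$$(4t'-2y)Bv+2y'y-2\|t'\|^2-\|y'\|^2 .$$

It is affine in $y$ for fixed $v$, and affine in $v$ for fixed $y$. By Lemma 3(b), only pairs lying in $W(y)$ for some $y\in[-\Delta,\Delta]^d$ are needed. These form a finite set, and each has polynomial length. Thus $K$ is a polyhedron in $R^{n+1+d}$ defined by inequalities of polynomial length. It is nonempty, since $\ell$ may be a large constant. Define

$$Q(x)=\min\{\ell(x)\mid(\ell,y)\in K\}\quad\text{for }x\in S. \tag{14}$$

By (13) and convexity, $\ell(x)\ge\|Bx\|^2$ on $S$ for every $(\ell,y)\in K$. So the linear program (14) has a solution, and (a) holds. By (E), $Q$ is on $S$ the minimum of finitely many affine functions of polynomial length. A pair $(\ell,y)$ as in (b) satisfies (12) and (13), which proves (b).

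An optimal $\ell$ in (14) is the function required in (c). By (E), it remains to give a separation routine for $K$. Let $(\ell,y)$ be rational. After checking the bounds on $y$, proceed as follows.

*Step 1.* For each pair in $W(y)$, test (12) at all vertices at once by solving one linear program over $S$. If a vertex violates it, return that inequality. Otherwise Lemma 3(b), with $t=Bv$, shows that (12) holds for every vertex and every pair in $W$.

*Step 2.* Suppose Step 1 found no violation. By Lemma 3(a), (12) implies (13) at every vertex with $\|Bv-y\|>5\sqrt d\,h_0$. At any remaining vertex, each coordinate of $Bv$ is a fraction with denominator at most $\Delta$, at distance less than $1/(2\Delta^2)$ from the corresponding coordinate of $y$.

At most one vector $t^*$ has this property, because distinct fractions of this kind differ by at least $1/\Delta^2$. Continued fractions find $t^*$, or show that it does not exist, in polynomial time [10, Section 5.1]. If it does not exist, (13) holds at all vertices. If it does, solve one more linear program to test

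$$\ell(v)\ge\|Bv\|^2-\|Bv-t^*\|^2,$$

whose right side is affine in $v$. A vertex violating this inequality violates (13), and we return (13) for that vertex. If there is no such vertex, then (13) holds wherever $Bv=t^*$, and hence at all vertices. In that case $(\ell,y)\in K$.

By Lemma 3(c), the routine takes time $2^{O(d)}$ times a polynomial. $\square$

Lemma 2 reduces to the following planar consequence of the Hardy–Littlewood maximal inequality.

**Lemma 4.** Let $\Pi$ be a convex polygon in the plane with perimeter $P$, a segment being counted twice. Let $u$ be uniform on the unit circle, and let $x_u$ be the almost surely unique minimizer of $ux$ on $\Pi$. For $r>0$, with probability at least $1-\pi P/(4r)$,

$$\|x-x_u\|^2\le2r\,u(x-x_u)\quad\text{for all }x\in\Pi. \tag{15}$$

**Proof.** Let $\nu$ be the measure on the circle that places the length of each edge at its inner normal. Put $s=4r/\pi^2$. Let $O$ be the union of the open arcs $I$ of length at most $\pi$ with $\nu(I)>s|I|$. Any compact subset of $O$ has a finite cover by such arcs in which no point is covered more than twice. Hence $|O|\le2P/s$, and $\Pr\{u\in O\}\le\pi P/(4r)$.

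Let $u\notin O$, and translate $\Pi$ so that $x_u=0$. Let $u(\theta)$ be $u$ rotated through the angle $\theta$, where $|\theta|\le\pi$. For almost all $\theta$, the minimizer $x_{u(\theta)}$ is joined to $0$ by the edges whose normals lie between $u$ and $u(\theta)$. So $\|x_{u(\theta)}\|\le s|\theta|$.

The Lipschitz function $m(\theta)=\min_\Pi u(\theta)x$ vanishes at $0$ and has derivative $u'(\theta)x_{u(\theta)}$ almost everywhere. Consequently

$$m(\theta)\ge-s\theta^2/2\ge r\cos\theta-r .$$

The right side is the minimum of $u(\theta)x$ over the disc with center $ru$ and radius $r$. Thus $\Pi$ lies in this disc, which is (15). $\square$

**Proof of Lemma 2.** Let $H$ be the plane spanned by $p$ and $g$. Let $\Pi$ be the orthogonal projection of $S$ on $H$, with perimeter $P$, and put $u=p/\|p\|$. The plane $H$ is uniformly distributed, and given $H$ the vector $u$ is uniform on its unit circle. The quantities $\|p\|$, $\|g\|$ and $(H,u)$ are independent.

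The point $\bar x$ projects to $x_u$. Since $p$ and $g$ lie in $H$, inequality (15) implies $\gamma(g)\le r\|g\|^2/\|p\|$. Apply Lemma 4 conditionally on $H$, $\|p\|$ and $\|g\|$, with $r=s\|p\|/\|g\|^2$. This gives

$$\Pr\{\gamma(g)>s\}\le\frac\pi{4s}\;EP\cdot E\|g\|^2\cdot E\|p\|^{-1}.$$

By Cauchy's formula, $P$ is the integral of the support function of $S$ over the unit circle of $H$. Hence $EP=2\pi w/E\|p\|$. Also $E\|g\|^2=n$ and $E\|p\|^{-1}=E\|p\|/(n-1)$. The bound therefore equals

$$\frac{\pi^2n}{2(n-1)}\cdot\frac ws\le\frac{\pi^2w}s .\qquad\square$$
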